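\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\defeq}{\coloneqq}
\newcommand{\dISS}{$\delta$ISS}
\newcommand{\layers}{\mathcal{L}}
\newcommand{\Hinv}{\mathcal{H}_{\mathrm{inv}}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\ta}{\mathrm{a}}
\newcommand{\tb}{\mathrm{b}}

\title{A short proof of the stability conditions for\\ Minimal Gated Unit neural networks}
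\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short, self-contained proof of a theorem of De Carli, Previtali, Mazzoleni, and Previdi: a Minimal Gated Unit (MGU) network of any depth, with inputs and initial states in unit hypercubes, is incrementally input-to-state stable if the parameters of each layer satisfy an explicit inequality.
The proof rests on one observation: the derivative of a trajectory with respect to its initial state and inputs is updated by a convex combination, with the same gate as the trajectory itself.
One induction therefore bounds both objects, and proves the incremental theorem together with the same authors' criterion for input-to-state stability.
No expansion of differences, comparison matrix, or cascade theorem is needed.
The argument also works under a strictly weaker inequality, which holds for all input weights and biases once the recurrent weights are small enough.
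\end{abstract}

\section{Introduction}
\label{s:introduction}
\emph{Gated Recurrent Neural Networks (RNNs)} are common black-box models of nonlinear dynamical systems.
Two properties matter when such a model is placed inside an observer or a predictive controller~\cite{terzi,bonassiMPC}.
\emph{Input-to-State Stability (ISS)}~\cite{jiang} controls the size of one trajectory, while \emph{Incremental Input-to-State Stability (\dISS)}~\cite{bayer} controls the gap between two.
Inequalities on the weights that certify these properties are available for long short-term memory networks~\cite{terzi}, Gated Recurrent Unit (GRU) networks~\cite{bonassi}, and chaos-free networks~\cite{decarliCFN}.
De Carli, Previtali, Mazzoleni, and Previdi~\cite{decarli} obtained them for the \emph{Minimal Gated Unit (MGU)} network of~\cite{zhou}.
Their main theorem is the \dISS{} criterion for MGU layers and networks~\cite[Theorems 2 and 4]{decarli}.

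However, the proofs are considerably longer than the statements.
The analyses in~\cite{bonassi,decarli,decarliCFN}, which are the closest to this work, share one scheme.
First, the difference of two layer updates is expanded by inserting cross terms, and the resulting inequality is unrolled in time.
Next, the layers are assembled through a triangular comparison matrix, which~\cite{decarli} handles with a Neumann series and a Jordan form.
ISS is proved separately, with the help of an interconnection theorem from~\cite{jiang}.
The MGU criterion can also be deduced from the GRU criterion of~\cite{bonassi} (see Section~\ref{ss:conditions}), but the latter is proved by the same scheme.

We replace this scheme with one identity and one induction.
The tools are known.
The component-wise convex-combination estimate comes from the ISS proofs in~\cite{bonassi,decarli}.
Differentiating along a path of trajectories is the basic device of contraction analysis~\cite{lohmiller,tran}.
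Rescaling the stages of a cascade is also standard in that field, and is applied to stacked continuous-time recurrent cells in~\cite{andrieu}.
Jacobians of gated units are studied, for instance, in~\cite{can,christodoulides}.
What we have not seen elsewhere is the use of the sigmoid identity $\sigma'=\sigma(1-\sigma)$ to turn ISS and \dISS{} into \emph{two instances of the same estimate}.

\subsection{Contributions}
All results assume, as in~\cite{decarli}, that inputs and initial states lie in unit hypercubes.
\begin{enumerate}
\item We prove the \dISS{} theorem of~\cite{decarli}, for any number of layers and hidden units, by showing that the derivative of an MGU trajectory obeys a \emph{gated recursion with the gate of the trajectory itself}.
\item We obtain the ISS theorem of~\cite{decarli} from the same estimate. The fact that the \dISS{} condition implies the ISS condition then needs no further computation.
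\item We show that the proof requires only the inequality~\eqref{eq:rho}, which is \emph{strictly weaker} than both the \dISS{} condition of~\cite{decarli} and the one inherited from~\cite{bonassi}.
\end{enumerate}

\subsection{Paper organization}
Section~\ref{s:preliminaries} fixes the notation and the stability notions, and Section~\ref{s:mgu} describes the model.
Section~\ref{s:stability} states the results, which Section~\ref{s:comparison} compares with earlier work.
Section~\ref{s:conclusion} concludes.
Appendix~\ref{s:proofs} contains all the proofs, none of which relies on a cited result.

\section{Preliminaries and problem statement}
\label{s:preliminaries}
\subsection{Notation and preliminaries}
We write $\mathbb{N}=\{0,1,\dots\}$, $\circ$ for the entry-wise product, and $\one$ for a vector of ones.
The symbol $\nrm{\cdot}$ denotes the largest absolute entry of a vector and the induced norm of a matrix, i.e., its largest absolute row sum.
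A maximum over an empty set is zero.
The activations $\sigma(\xi)\defeq(1+e^{-\xi})^{-1}$ and $\phi(\xi)\defeq\tanh\xi$ act on vectors entry by entry.
Both are increasing, $\phi$ is odd, and
\begin{equation}
\label{eq:activations}
\sigma(-\xi)=1-\sigma(\xi),\qquad \sigma'=\sigma(1-\sigma)\le\tfrac14,\qquad 0<\phi'\le1 .
\end{equation}
The classes $\mathcal{K}_\infty$ and $\mathcal{KL}$ are the usual ones~\cite{jiang}.
We only need that $\xi\mapsto M\xi$ is in $\mathcal{K}_\infty$ and $(\xi,k)\mapsto M\lambda^k\xi$ is in $\mathcal{KL}$ whenever $M>0$ and $\lambda\in(0,1)$.

\subsection{Problem statement}
Consider a discrete-time system whose state $\vx_k$ remains in a set $\mathcal{X}$ whenever $\vx_0\in\mathcal{X}$ and the inputs $\vu_k$ belong to a set $\mathcal{U}$.
Our aim is to certify the following two properties for MGU networks.

\begin{definition}[ISS~\cite{jiang,decarli}]
\label{def:iss}
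A system depending on a bias vector $\vb$ is ISS in $\mathcal{X}$ with respect to $\mathcal{U}$ if, for some $\psi\in\mathcal{KL}$ and $\gamma_u,\gamma_b\in\mathcal{K}_\infty$ independent of $\vb$, every trajectory starting in $\mathcal{X}$ with inputs in $\mathcal{U}$ obeys
\[
\nrm{\vx_k}\le\psi(\nrm{\vx_0},k)+\gamma_u\Big(\max_{0\le i<k}\nrm{\vu_i}\Big)+\gamma_b(\nrm{\vb}),\qquad k\in\mathbb{N}.
\]
\end{definition}

\begin{definition}[\dISS~\cite{bayer,decarli}]
\label{def:diss}
A system is \dISS{} in $\mathcal{X}$ with respect to $\mathcal{U}$ if, for some $\psi_\delta\in\mathcal{KL}$ and $\gamma_{\delta u}\in\mathcal{K}_\infty$, any two trajectories starting in $\mathcal{X}$ with inputs in $\mathcal{U}$ obey
\[
\nrm{\vx_k^\ta-\vx_k^\tb}\le\psi_\delta(\nrm{\vx_0^\ta-\vx_0^\tb},k)+\gamma_{\delta u}\Big(\max_{0\le i<k}\nrm{\vu_i^\ta-\vu_i^\tb}\Big),\qquad k\in\mathbb{N}.
\]
\end{definition}

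\section{Minimal gated unit networks}
\label{s:mgu}
An MGU network~\cite{zhou,decarli} has layers $l\in\layers\defeq\{1,\dots,L\}$ of arbitrary widths.
Layer $l$ computes a \emph{forget gate} $\vf_k^{(l)}$ and a \emph{candidate state} $\vc_k^{(l)}$ (written $\tilde{\vh}_k^{(l)}$ in~\cite{decarli}), and uses them to update its \emph{hidden state} $\vh_k^{(l)}$:
\begin{subequations}
\label{eq:mgu}
\begin{align}
\vf_k^{(l)}&=\sigma\big(\vz_k^{(l)}\big),\qquad
\vz_k^{(l)}\defeq W_f^{(l)}\tilde{\vu}_k^{(l)}+R_f^{(l)}\vh_k^{(l)}+\vb_f^{(l)},\label{eq:gate}\\
\vc_k^{(l)}&=\phi\big(W_c^{(l)}\tilde{\vu}_k^{(l)}+R_c^{(l)}(\vf_k^{(l)}\circ\vh_k^{(l)})+\vb_c^{(l)}\big),\label{eq:candidate}\\
\vh_{k+1}^{(l)}&=(\one-\vf_k^{(l)})\circ\vh_k^{(l)}+\vf_k^{(l)}\circ\vc_k^{(l)}.\label{eq:update}
\end{align}
\end{subequations}
The layer inputs are $\tilde{\vu}_k^{(1)}\defeq\vu_k$ and $\tilde{\vu}_k^{(l)}\defeq\vh_{k+1}^{(l-1)}$ for $l\ge2$.
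The network state $\vh_k\in\mathbb{R}^{n_h}$ stacks the vectors $\vh_k^{(l)}$, and the vector $\vb$ of Definition~\ref{def:iss} stacks the candidate biases $\vb_c^{(l)}$.
The affine output layer does not affect the state, so we omit it.

\begin{assumption}[Initial state and input boundedness]
\label{as:bounded}
We have $\vh_0\in\Hinv\defeq[-1,1]^{n_h}$ and $\vu_k\in\mathcal{U}\defeq[-1,1]^{n_u}$ for all $k$.
\end{assumption}

The stability conditions involve four numbers per layer.
Dropping the superscript $(l)$, as we do whenever the layer is fixed, they are
\begin{equation}
\label{eq:constants}
s\defeq\sigma\big(\nrm{[\,W_f\;\;R_f\;\;\vb_f\,]}\big),\quad
p\defeq\phi\big(\nrm{[\,W_c\;\;R_c\;\;\vb_c\,]}\big),\quad
q\defeq\nrm{R_f},\quad r\defeq\nrm{R_c}.
\end{equation}
Here $s\in[\frac12,1)$ and $p\in[0,1)$ are the quantities $\bar\sigma_f$ and $\bar\phi_{\tilde h}$ of~\cite{decarli}.

\begin{proposition}[Invariance and gate bounds~\cite{bonassi,decarli}]
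\label{pr:bounds}
Under Assumption~\ref{as:bounded}, in every layer, at every time, and for every component $j$,
\begin{equation}
\label{eq:bounds}
\nrm{\vh_k^{(l)}}\le1,\qquad 1-s^{(l)}\le f_{j,k}^{(l)}\le s^{(l)},\qquad \nrm{\vc_k^{(l)}}\le p^{(l)}.
\end{equation}
\end{proposition}
See Appendix~\ref{s:proofs} for the proof.

\section{Stability properties of MGU networks}
\label{s:stability}
Section~\ref{ss:recursions} gives an estimate for any stack of recursions shaped like~\eqref{eq:update}.
Section~\ref{ss:networks} applies it twice: to a trajectory, for ISS, and to its derivative, for \dISS.

\subsection{Stability of gated recursions}
\label{ss:recursions}
\begin{proposition}[Stacked gated recursions]
\label{pr:gated}
Given $\varepsilon\in(0,1)$, $\bar\rho\in[0,1)$, and $\bar\beta\ge0$, take $C\ge1$ so large that $\mu\defeq\bar\rho+\bar\beta/C<1$, and set $\lambda\defeq1-\varepsilon(1-\mu)\in(0,1)$.
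Let $d\ge0$ and $K\in\mathbb{N}$.
Suppose that, for $l\in\layers$ and $0\le k<K$,
\begin{subequations}
\label{eq:gated}
\begin{align}
\vx_{k+1}^{(l)}&=(\one-\vf_k^{(l)})\circ\vx_k^{(l)}+\vf_k^{(l)}\circ\vv_k^{(l)},\label{eq:gated_update}\\
\nrm{\vv_k^{(l)}}&\le\bar\rho\,\nrm{\vx_k^{(l)}}+\bar\beta\max\big\{\nrm{\vx_{k+1}^{(l-1)}},\,d\big\},\label{eq:gated_bound}
\end{align}
\end{subequations}
where the $\vf_k^{(l)}$ are any vectors with entries in $[\varepsilon,1]$, and $\vx_k^{(0)}\defeq0$.
Then, with $\nrm{\vx_0}\defeq\max_l\nrm{\vx_0^{(l)}}$,
\[
\nrm{\vx_k^{(l)}}\le C^{l}\big(\lambda^k\nrm{\vx_0}+d\big),\qquad l\in\layers,\quad 0\le k\le K.
\]
\end{proposition}
See Appendix~\ref{s:proofs} for the proof.

\subsection{Stability of MGU layers and networks}
\label{ss:networks}
\begin{theorem}[ISS of MGU networks~\cite{decarli}]
\label{th:iss}
Let Assumption~\ref{as:bounded} hold, and let every layer of the network~\eqref{eq:mgu} satisfy
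\begin{equation}
\label{eq:iss_condition}
sr<1 .
\end{equation}
Then there are $C\ge1$ and $\lambda\in(0,1)$, depending only on the parameters other than $\vb$, such that
\[
\nrm{\vh_k}\le C^L\Big(\lambda^k\nrm{\vh_0}+\max_{0\le i<k}\nrm{\vu_i}+\nrm{\vb}\Big),\qquad k\in\mathbb{N}.
\]
In particular, the network is ISS in $\Hinv$ with respect to $\mathcal{U}$.
\end{theorem}

\begin{theorem}[\dISS{} of MGU networks]
\label{th:diss}
Let every layer of the network~\eqref{eq:mgu} satisfy the condition of~\cite{decarli},
\begin{equation}
\label{eq:alpha}
\alpha\defeq s+s^2r+\tfrac14\,q\,(sr+p+1)<1,
\end{equation}
or merely the weaker condition
\begin{equation}
\label{eq:rho}
\rho\defeq sr+gq<1,\qquad\text{where } g\defeq\tfrac14r+s(1+p).
\end{equation}
Then there are $C\ge1$ and $\lambda\in(0,1)$, depending only on the parameters, such that any two trajectories satisfying Assumption~\ref{as:bounded} obey
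\begin{equation}
\label{eq:diss_bound}
\nrm{\vh_k^\ta-\vh_k^\tb}\le C^L\Big(\lambda^k\nrm{\vh_0^\ta-\vh_0^\tb}+\max_{0\le i<k}\nrm{\vu_i^\ta-\vu_i^\tb}\Big),\qquad k\in\mathbb{N}.
\end{equation}
In particular, the network is \dISS{} in $\Hinv$ with respect to $\mathcal{U}$.
\end{theorem}

\begin{proposition}
\label{pr:implication}
Each of the conditions~\eqref{eq:alpha} and~\eqref{eq:rho} implies~\eqref{eq:iss_condition}.
Hence every network covered by Theorem~\ref{th:diss} is also ISS in $\Hinv$ with respect to $\mathcal{U}$.
\end{proposition}

See Appendix~\ref{s:proofs} for the three proofs.
A layer whose input ranges over the unit hypercube is a network with $L=1$, so the single-layer results need no separate treatment.
The statements above thus contain Theorems 1--4 and Propositions 2 and 3 of~\cite{decarli}.

\section{Comparison with earlier results}
\label{s:comparison}
\subsection{Proof comparison}
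Table~\ref{tab:comparison} matches the steps of the original argument with their replacements.
The saving comes from the fact that every term of the differentiated update, other than the retained state, carries the factor $\vf$.
The incremental problem then has the same form as the non-incremental one, and the bound for that form can be checked directly, in time and depth at once.

\begin{table}[ht]
\centering
\small
\caption{Steps of the proofs in~\cite{decarli} and their replacements.}
\label{tab:comparison}
\smallskip
\begin{tabular}{lll}
\textbf{Step} & \textbf{In~\cite{decarli}} & \textbf{Here}\\ \hline
Incremental layer estimate & two cross-term expansions & identity~\eqref{eq:key}\\
Layer ISS and \dISS{} & two unrolled recursions, geometric series & Proposition~\ref{pr:gated}\\
Network ISS & interconnection theorem of~\cite{jiang} & Proposition~\ref{pr:gated}\\
Network \dISS{} & comparison matrix, Neumann series, Jordan form & Proposition~\ref{pr:gated}\\
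\eqref{eq:alpha} implies~\eqref{eq:iss_condition} & separate chain of lower bounds & \eqref{eq:comparison} and $sr\le\rho$\\ \hline
\end{tabular}
\end{table}

The constant $C^L$ is chosen for brevity, and it can exceed the explicit constants derived in~\cite{decarli}.
Remark~\ref{rem:constants} in Appendix~\ref{s:proofs} shows that the same induction, with layer-dependent constants, gives a \dISS{} input gain no larger than theirs.

\subsection{Condition comparison: MGU vs GRU criteria}
\label{ss:conditions}
In the convention of~\cite{bonassi}, an MGU layer is a GRU layer whose update gate is $\sigma(-\vz)=\one-\vf$.
For such a layer, the \dISS{} condition of~\cite[Corollary 2]{bonassi} reads
\begin{equation}
\label{eq:gru}
sr+\Big(\frac r4+\frac{1+p}{4(1-s)}\Big)q<1 .
\end{equation}
Since $1-s\le s$, the left-hand side is at most $(\alpha-s)/(1-s)$.
Since $4s(1-s)\le1$, it is at least $\rho$.
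Therefore $\eqref{eq:alpha}\Rightarrow\eqref{eq:gru}\Rightarrow\eqref{eq:rho}$.

The last implication is strict.
Because $s,p<1$, condition~\eqref{eq:rho} holds for \emph{all input weights and biases} as soon as
\begin{equation}
\label{eq:recurrent_only}
r+\big(2+\tfrac14r\big)q<1 .
\end{equation}
For example, $r=\frac12$ and $q=\frac15$ give the value $0.925$ in~\eqref{eq:recurrent_only}.
If such a layer has $\nrm{\vb_f}\ge3$, then $s\ge\sigma(3)>0.95$, so $q/(4(1-s))>1$ and both~\eqref{eq:gru} and~\eqref{eq:alpha} fail.

\section{Conclusion}
\label{s:conclusion}
This work derived the ISS and \dISS{} criteria of~\cite{decarli}, for MGU networks with inputs and initial states in unit hypercubes, from a single estimate for gated recursions.
The estimate applies to both properties because the gated update keeps its form under differentiation.
The same observation relaxes the \dISS{} condition to~\eqref{eq:rho}.
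We claim only that this condition is sufficient, and we have not examined its effect on training.

\appendix
\section{Proofs}
\label{s:proofs}

\paragraph*{Proof of Proposition~\ref{pr:bounds}.}
By~\eqref{eq:update}, each entry of the new state lies between an entry of the old state and a value of $\phi$.
Hence all states, and with them all layer inputs, have norm at most $1$.
The arguments of $\sigma$ and $\phi$ in~\eqref{eq:mgu} are the two block matrices in~\eqref{eq:constants} applied to the stacked vectors $(\tilde{\vu},\vh,1)$ and $(\tilde{\vu},\vf\circ\vh,1)$, which have norm $1$.
The other two bounds follow from the monotonicity and symmetry of $\sigma$ and $\phi$.
\hfill$\blacksquare$

\paragraph*{Proof of Proposition~\ref{pr:gated}.}
Put $E_k\defeq\lambda^k\nrm{\vx_0}+d$, so that $d\le E_k$ and $\lambda E_k\le E_{k+1}\le E_k$.
We prove $\nrm{\vx_k^{(l)}}\le C^lE_k$ by induction on $k+l$.
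It is clear when $k=0$ or $l=0$.
If it holds at $(k,l)$ and $(k+1,l-1)$, then~\eqref{eq:gated_bound} gives
\[
\nrm{\vv_k^{(l)}}\le\bar\rho\,C^lE_k+\bar\beta\,C^{l-1}E_k=\mu\,C^lE_k .
\]
By~\eqref{eq:gated_update} and $f_{j,k}^{(l)}\in[\varepsilon,1]$, every component then satisfies
\[
|x_{j,k+1}^{(l)}|\le\big(1-f_{j,k}^{(l)}(1-\mu)\big)\,C^lE_k\le\lambda\,C^lE_k\le C^lE_{k+1},
\]
which is the claim at $(k+1,l)$.
\hfill$\blacksquare$

\paragraph*{Proof of Theorem~\ref{th:iss}.}
Fix $K$ and put $d\defeq\max_{0\le i<K}\nrm{\vu_i}+\nrm{\vb}$.
By $|\phi(\xi)|\le|\xi|$ and~\eqref{eq:bounds}, each layer has
\[
\nrm{\vc}\le sr\nrm{\vh}+\nrm{W_c}\nrm{\tilde{\vu}}+d
\]
at every time.
Thus~\eqref{eq:gated} holds for $\vx=\vh$ and $\vv=\vc$, with $\varepsilon=1-\max_ls^{(l)}$, $\bar\rho=\max_ls^{(l)}r^{(l)}$, and $\bar\beta=1+\max_l\nrm{W_c^{(l)}}$.
None of these three numbers involves $\vb$ or $K$, and Proposition~\ref{pr:gated} gives the bound at time $K$.
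\hfill$\blacksquare$

\paragraph*{Proof of Theorem~\ref{th:diss}.}
Condition~\eqref{eq:alpha} implies~\eqref{eq:rho}, because $1-s\le s$ and $s(1-s)\le\frac14$ give
\begin{equation}
\label{eq:comparison}
(1-s)\rho\le s^2r+\tfrac14\,q\,(sr+p+1)=\alpha-s<1-s .
\end{equation}
So we may assume that $\rho<1$ in every layer.

Fix $K$ and put $d\defeq\max_{0\le i<K}\nrm{\vu_i^\ta-\vu_i^\tb}$.
For $t\in[0,1]$, run the network from $t\vh_0^\ta+(1-t)\vh_0^\tb$ with the inputs $t\vu_i^\ta+(1-t)\vu_i^\tb$.
Hypercubes are convex, so~\eqref{eq:bounds} holds for every $t$.
All signals are smooth in $t$, and a dot denotes $\partial/\partial t$.

Fix a layer and a time $k<K$, omit both indices, and write $\vh_+$ for the updated state.
By~\eqref{eq:activations}, $\dot{\vf}=\vf\circ(\one-\vf)\circ\dot{\vz}$.
Differentiating~\eqref{eq:update} therefore gives
\begin{equation}
\label{eq:key}
\boxed{\;\dot{\vh}_+=(\one-\vf)\circ\dot{\vh}+\vf\circ\vv,\qquad
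\vv\defeq\dot{\vc}+(\one-\vf)\circ(\vc-\vh)\circ\dot{\vz}.\;}
\end{equation}
The chain rule in~\eqref{eq:candidate}, together with~\eqref{eq:activations} and~\eqref{eq:bounds}, yields
\begin{equation}
\label{eq:v_bound}
\nrm{\vv}\le\nrm{W_c}\nrm{\dot{\tilde{\vu}}}+r\big(s\nrm{\dot{\vh}}+\tfrac14\nrm{\dot{\vz}}\big)+s(1+p)\nrm{\dot{\vz}}
\le\rho\nrm{\dot{\vh}}+\beta\nrm{\dot{\tilde{\vu}}},
\end{equation}
where $\beta\defeq\nrm{W_c}+g\nrm{W_f}$ and the last step uses $\nrm{\dot{\vz}}\le q\nrm{\dot{\vh}}+\nrm{W_f}\nrm{\dot{\tilde{\vu}}}$.

Now $\nrm{\dot{\tilde{\vu}}_k^{(1)}}\le d$, and $\dot{\tilde{\vu}}_k^{(l)}=\dot{\vh}_{k+1}^{(l-1)}$ for $l\ge2$.
Thus~\eqref{eq:gated} holds for $\vx=\dot{\vh}$, with $\varepsilon=1-\max_ls^{(l)}$, $\bar\rho=\max_l\rho^{(l)}$, and $\bar\beta=\max_l\beta^{(l)}$.
For the whole network state, Proposition~\ref{pr:gated} gives
\[
\nrm{\dot{\vh}_K}\le C^L\big(\lambda^K\nrm{\vh_0^\ta-\vh_0^\tb}+d\big),\qquad t\in[0,1].
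\]
Since $\vh_K^\ta-\vh_K^\tb=\int_0^1\dot{\vh}_K\,\mathrm{d}t$, this proves~\eqref{eq:diss_bound}.
\hfill$\blacksquare$

\paragraph*{Proof of Proposition~\ref{pr:implication}.}
By~\eqref{eq:comparison}, either condition gives $\rho<1$.
Since $sr\le\rho$, Theorem~\ref{th:iss} applies.
\hfill$\blacksquare$

\begin{remark}[Sharper constants]
\label{rem:constants}
This remark is not used above.
Assume~\eqref{eq:rho} in every layer, put $\kappa\defeq1-(1-s)(1-\rho)$, and fix $\lambda\in(\max_l\kappa^{(l)},1)$.
Set $G_0\defeq1$, $G_l\defeq G_{l-1}\beta^{(l)}/(1-\rho^{(l)})$, and $A_0\defeq0$.
Choose $A_l\ge1$ successively, so large that $\mu_l\defeq\rho^{(l)}+\beta^{(l)}A_{l-1}/A_l$ satisfies $1-(1-s^{(l)})(1-\mu_l)\le\lambda$.
With $\dot{\vh}_{k+1}^{(0)}\defeq\dot{\vu}_k$, repeat the induction of Proposition~\ref{pr:gated} for the claim
\[
\nrm{\dot{\vh}_k^{(l)}}\le A_l\lambda^k\nrm{\dot{\vh}_0}+G_ld .
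\]
Inequality~\eqref{eq:v_bound} gives $\nrm{\vv}\le\mu_lA_l\lambda^k\nrm{\dot{\vh}_0}+G_ld$, and~\eqref{eq:key} closes the induction.
After integration in $t$, the decay rate is $\lambda$ and the input gain is $\max_{l\in\layers}G_l$.
For $L=1$, one may take $A_1=1$ and $\lambda=\kappa$.

Under~\eqref{eq:alpha}, the gain in~\cite{decarli}, obtained by solving its triangular system, is
\[
\max_{l\in\layers}\prod_{i=1}^{l}\frac{\beta_\delta^{(i)}}{1-\alpha^{(i)}},\qquad
\beta_\delta\defeq s\nrm{W_c}+\tfrac14(sr+p+1)\nrm{W_f}.
\]
The computation in~\eqref{eq:comparison} shows that $\kappa\le\alpha$ and $(1-s)\beta\le\beta_\delta$.
Hence $\beta/(1-\rho)=(1-s)\beta/(1-\kappa)\le\beta_\delta/(1-\alpha)$, and our gain is no larger.
Moreover, every rate $\lambda\in(\max_l\alpha^{(l)},1)$ is admissible, and for a single layer the transient bound $\alpha^k\nrm{\vh_0^\ta-\vh_0^\tb}$ of~\cite{decarli} is recovered.
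\end{remark}

\end{document}
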